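# Nonparametric Estimation of an Asymptotically Linear Drift and an Unknown Gaussian Noise from Observations at a Fixed Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a scalar stochastic differential equation observed at an arbitrary fixed time step. The drift is a linear restoring force plus an unknown Lipschitz function $g$, which approaches limits at $\pm\infty$ at an integrable rate. The additive noise is Gaussian with stationary increments, and its unknown correlation function $C$ is positive and decreases to zero. If the two limits of $g$ differ, the law of the observations determines both the drift and the covariance of the noise, including at lags shorter than the step. Among models in which $g'$ is continuous with compact support, the noise has no Brownian part and $t^KC(t)$ is nondecreasing for some $K$, the same conclusion holds if and only if the drift is not affine. In these identifiable cases, a minimum distance estimator over a compact set of models is strongly consistent. The drift need not be monotone.

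## 1. Introduction

Let $X$ solve the stochastic differential equation (SDE)
$$
dX_t=b(X_t)\,dt+dG_t,\qquad b(x)=-\theta x+g(x),\tag{1}
$$
with an arbitrary initial value. Here $\theta>0$, the function $g:\mathbb R\to\mathbb R$ is bounded with limits $g_\pm$ at $\pm\infty$, and $G$ is a centered continuous Gaussian process with stationary increments and $G_0=0$. We write its variance as
$$
V(t)=\mathbb E G_t^2=\sigma^2t+2\int_0^t(t-s)C(s)\,ds .\tag{2}
$$
Fractional Brownian motion (fBm) with $H>1/2$ corresponds to $\sigma=0$ and $C(t)=H(2H-1)t^{2H-2}$. We observe $X_0,X_\Delta,\dots,X_{n\Delta}$, where $\Delta>0$ is fixed. The aim is to estimate the whole triple $\vartheta=(\theta,g,V)$.

In applications, one often can neither refine the sampling step nor specify the memory of the noise. When $b$ is affine, the observations are Gaussian and reveal only a covariance sequence, which determines neither $\theta$ nor $V$. We show that a nonlinear drift can remove this ambiguity completely.

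For parametric drifts and fBm noise, likelihood and least squares estimators were developed by Kleptsyna and Le Breton (2002), Tudor and Viens (2007) and Hu, Nualart and Zhou (2019). Sottinen and Viitasaari (2018) treat a linear drift with a general, known Gaussian noise. The closest works at a fixed step are Panloup, Tindel and Varvenne (2020) and Haress and Richard (2023). They fit stationary distributions in finite-dimensional fractional models. Identifiability is a hypothesis of their general results, and is verified in examples such as fractional Ornstein–Uhlenbeck processes and their small perturbations.

In the nonparametric setting, Gobet, Hoffmann and Reiß (2004) treat scalar diffusions at a fixed step by using the Markov property. For fBm, kernel estimators based on continuous or high-frequency data appear in Saussereau (2014) and Comte and Marie (2019). Han and Zhang (2022) consider
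$$
\hat b(x)=\sum_{k=0}^{n-1}W_{n,k}(x)\diamond\frac{X_{(k+1)\Delta_n}-X_{k\Delta_n}}{\Delta_n},\qquad \Delta_n\to0,
$$
with Nadaraya–Watson weights $W_{n,k}$ and the Wick product $\diamond$. This product depends on the noise covariance and on the unknown drift; see Marie (2023) for this difficulty. Their assumptions also require $b$ to be both bounded and strictly dissipative, which is impossible. The form (1) keeps a dissipative part and a bounded part. For the reconstruction of drifts under colored noise in physics, see Willers and Kamps (2021) and Dieball et al. (2026).

We use the minimum distance principle of Panloup, Tindel and Varvenne. Let $\hat\nu_n$ be the empirical law of the shifts of the observed sequence. Let $\mathcal L(\vartheta)$ be the set of laws of the sampled two-sided solutions of (1), defined in Section 2. For a compact set $\Theta$ of models, we take
$$
\hat\vartheta_n\in\operatorname*{argmin}_{\vartheta\in\Theta}\ d\big(\hat\nu_n,\mathcal L(\vartheta)\big),\tag{3}
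$$
up to a tolerance $1/n$, where $d$ metrizes weak convergence.

Suppose that $C$ is positive and decreases to zero, and that $g$ is Lipschitz and approaches $g_\pm$ at an integrable rate. Theorems 9 and 10 give the following results for every $\Delta>0$.

* If $g_+\ne g_-$, the sampled law determines $(\theta,g,V)$ among models with nonnegative nonincreasing $C$, and (3) is strongly consistent. Short and long memory, a Brownian component and multiple wells are all allowed.
* Among models with $g'$ continuous and compactly supported, $\sigma=0$ and $t^KC(t)$ nondecreasing for some $K$, identifiability holds if and only if $b$ is not affine. In that case (3) is again strongly consistent.

We know of no earlier result that identifies a nonparametric drift together with a nonparametric noise covariance at a fixed step. We do not obtain a rate of convergence, and we do not treat drifts outside the asymptotically linear class.

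The proof weights the observations by a large exponential. This translates the Gaussian input and drives the path at high speed through the region where $g$ varies. The crossing time can be moved continuously between two observation times, and this gives access to all lags. The idea is borrowed from the high-velocity method of inverse scattering (Enss and Weder, 1995) and is related to identification at infinity (Chamberlain, 1986). Nonlinearity as a source of identifiability is familiar from causal inference (Hoyer et al., 2008), and Hinich and Wolinsky (1988) use non-Gaussianity to detect aliasing.

Section 2 states the assumptions, an ergodic property and some facts on the linear equation. Section 3 proves the asymptotic formulas, identifiability and consistency.

## 2. Preliminaries

This section fixes the notation and the assumptions. The letter $c$ denotes a positive constant that may change from line to line. We use the following conditions.

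i. We have $\theta>0$, the function $g$ is bounded and Lipschitz, and $|g(\pm x)-g_\pm|\le\chi(x)$ for $x\ge0$, where $\chi$ is bounded, nonincreasing and integrable.

ii. Eq. (2) holds with $\sigma\ge0$ and a nonincreasing $C:(0,\infty)\to[0,\infty)$ that is integrable near $0$.

iii. $C(t)>0$ for all $t>0$, and $C(t)\to0$ as $t\to\infty$.

iv. $g_+\neq g_-$.

v. $g'$ is continuous with compact support, $\sigma=0$, and $t^KC(t)$ is nondecreasing for some $K>0$.

A *model* is a triple $\vartheta=(\theta,g,V)$ satisfying i and ii. The other conditions are imposed only where stated. All five are preserved by a linear change of time, so we take $\Delta=1$.

The double-well drift $-x+2\tanh x$ satisfies i and iv. Finite sums of independent fBms with indices above $1/2$, and the correlations $(1+t^2)^{-\alpha}$, satisfy all the conditions on the noise. The correlations $e^{-t}$ and $e^{-t^2}$ satisfy ii and iii.

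We say that models converge when $\theta$ converges, $g$ converges uniformly and $V$ converges locally uniformly. Condition ii says that $V'$ is nonnegative and concave on $(0,\infty)$, and it implies $V(t)\le V(1)(t+t^2)$. Hence, for fixed $K$ and $\chi$, the bounds
$$
K^{-1}\le\theta\le K,\qquad \|g\|_\infty+\operatorname{Lip}(g)\le K,\qquad V(1)\le K
$$
define a compact set of models. To obtain a compact subset satisfying v, require also that $g'$ be $K$-Lipschitz and supported in $[-K,K]$, that $t^KC(t)$ be nondecreasing, and that $V(t)\le Kt^{1+1/K}$ on $[0,1]$.

Extend $G$ to $\mathbb R$ with stationary increments. Put $k(u)=e^{-\theta u}\mathbf 1_{\{u>0\}}$ and
$$
Y_t=\int_{-\infty}^t k(t-s)\,dG_s=\theta\int_0^\infty e^{-\theta s}(G_t-G_{t-s})\,ds .
$$
This stationary Gaussian process has covariance
$$
r(t)=\frac1{2\theta}\Big(\sigma^2e^{-\theta|t|}+\int_{\mathbb R}e^{-\theta|t-s|}C(|s|)\,ds\Big).\tag{4}
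$$
Since $G_t=Y_t-Y_0+\theta\int_0^tY_s\,ds$, the pair $(\theta,r)$ determines $V$.

A *two-sided solution* is any pair $(X,Y)$ of continuous processes on $\mathbb R$ such that $Y$ has the above law and
$$
X=Y+Z,\qquad Z=k*g(X).\tag{5}
$$
In particular, $|Z|\le\|g\|_\infty/\theta$ and $\operatorname{Lip}(Z)\le2\|g\|_\infty$. We denote by $\mathcal L(\vartheta)$ the set of laws of $(X_j)_{j\in\mathbb Z}$ for such pairs. For a strictly dissipative drift, its only element is the law of the sampled stationary solution. We will not need this uniqueness.

To define (3) precisely, pad the data with zeros and set
$$
\hat\nu_n=\frac1n\sum_{i=0}^{n-1}\delta_{(X_{i+j})_{j\in\mathbb Z}},\qquad \mathcal G=\{(\vartheta,\nu):\vartheta\in\Theta,\ \nu\in\mathcal L(\vartheta)\}.
$$
Fix a dense sequence $(\vartheta_i,\nu_i)$ in $\mathcal G$. Then $\hat\vartheta_n=\vartheta_i$ for the first $i$ such that $d(\hat\nu_n,\nu_i)\le\inf_l d(\hat\nu_n,\nu_l)+1/n$.

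The next result replaces an ergodic theorem for $X$.

**Theorem 1.** *Let $\Theta$ be a compact set of models.*

1. *The set $\mathcal G$ is compact.*
2. *Suppose the data come from a model $\vartheta$ satisfying iii, with any initial value. Then, almost surely, $(\hat\nu_n)$ is relatively compact and all its limit points belong to $\mathcal L(\vartheta)$.*

**Proof of Theorem 1.** Let $\vartheta_i\to\vartheta$ in $\Theta$, and let $(X^i,Y^i)$ be corresponding two-sided solutions. The bound on $V_i$ and dominated convergence give $r_i\to r$. They also give $\mathbb E|Y^i_t-Y^i_s|^2\le c|t-s|$ for $|t-s|\le1$. The $Z^i$ are uniformly bounded and uniformly Lipschitz, so $(Y^i,Z^i)$ is tight for locally uniform convergence. By Skorokhod's representation and dominated convergence, every limit satisfies (5) for $\vartheta$. This proves the first claim.

For the second, $Z=X-Y$ solves $\dot Z=-\theta Z+g(Y+Z)$ on $[0,\infty)$. It is therefore bounded and Lipschitz. Extend it by $Z_t=Z_0$ for $t<0$. Since $r(t)\to0$, the Gaussian process $Y$ is mixing. Almost surely, the empirical laws of its integer shifts converge weakly to the law of $Y$.

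On this event the empirical laws of the shifts of $(Y,Z)$ are tight. Under any limit, $Z$ is bounded and solves the differential equation on all of $\mathbb R$, which is equivalent to (5). On a fixed finite set of coordinates, padding affects only a bounded number of terms of $\hat\nu_n$. The claim follows. $\square$

We also need some properties of $r$.

**Proposition 2.** *For every model, the following statements hold.*

1. *The function $r$ is $C^1$ on $[0,\infty)$, with $r'(0+)=-\sigma^2/2$. Either $r$ is constant, or $r>0$ and $r'<0$ on $(0,\infty)$.*
2. *Under iii, the function $\psi(u)=r(u)-e^{-\theta}r(u+1)$ is positive and tends to $0$ at $+\infty$. Its one-sided derivatives within $(-\infty,0]$ are positive, and $\psi'<0$ on some half-line $[t_0,\infty)$ with $t_0>0$.*
3. *Under iii and v, $r\in C^1(\mathbb R)\cap C^2(\mathbb R\setminus\{0\})$, and for $t\ge1$,*
$$
|r''(t)|\le c|r'(t)|,\qquad t|r'(t)|\le c\,r(t),\qquad r(t)\ge t^{-K}/c .
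$$

**Proof of Proposition 2.** Write $C-C(\infty)$ as a mixture of indicators of intervals. Differentiating (4) gives, for $t>0$,
$$
-r'(t)=\frac{\sigma^2}{2}e^{-\theta t}+\frac1\theta\int_{(0,\infty)} e^{-\theta\max(s,t)}\sinh\big(\theta\min(s,t)\big)\,(-dC(s)).\tag{6}
$$
Since $\int_{(0,1]}s\,(-dC(s))<\infty$, the first statement follows.

For the second, put $w(u)=e^{\theta u}\mathbf 1_{(-1,0)}(u)$. Then $Y_0-e^{-\theta}Y_{-1}=\int w\,dG$. Therefore
$$
\psi=k*f,\qquad \psi'=f-\theta\psi,\qquad f=\sigma^2w+w*C(|\cdot|)>0 .
$$
On $(-\infty,-1)$ the function $f$ is nondecreasing, with limit $0$ at $-\infty$. Hence $\theta\psi(u)<f(u-)$ for $u\le-1$. On $[-1,0]$ we have $\psi'(u)=|r'(|u|)|+e^{-\theta}|r'(u+1)|>0$, with one-sided derivatives at the endpoints. On $(0,\infty)$ we have $d(e^{\theta u}\psi')=e^{\theta u}df\le0$. Since $\psi>0$ tends to zero, its derivative becomes negative and then stays negative.

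Under v, the function $C$ is continuous and $-dC(s)\le KC(s)\,ds/s$. Thus $r''=\theta^2r-C$ is continuous on $(0,\infty)$. For $t\ge1$, the logarithmic $t$-derivative of the kernel in (6) is bounded by $\theta\coth\theta$. This gives the first inequality. Splitting (6) at $s=t/2$ gives
$$
|r'(t)|\le c\,e^{-\theta t/2}\int_0^tC(s)\,ds+c\,\frac{C(t/2)}t .
$$
The other two inequalities now follow from $C(t/2)\le2^KC(t)$ and $C(1)t^{-K}\le C(t)\le c\,r(t)$. $\square$

## 3. Asymptotic behavior of the estimator

By Theorem 1, consistency reduces to showing that different models cannot share a sampled law. We begin by decomposing the moment generating function of a two-sided solution.

Let $\lambda=(\lambda_j)_{j\in\mathbb Z}$ be a nonzero finitely supported sequence, with largest support point $N$. From now on $\delta_j$ denotes the unit sequence at $j$. Put $\langle\lambda,X\rangle=\sum_j\lambda_jX_j$ and
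$$
\gamma(u)=\sum_j\lambda_jr(u-j),\qquad p(u)=\sum_j\lambda_jk(j-u),\qquad v(\lambda)=\sum_{i,j}\lambda_i\lambda_jr(i-j).
$$
The function $p$ is integrable and vanishes after $N$. By (5),
$$
\langle\lambda,X\rangle=\langle\lambda,Y\rangle+\int p(u)g(X_u)\,du .
$$

Change the probability by the Wick exponential $\exp(R\langle\lambda,Y\rangle-R^2v(\lambda)/2)$. By the Cameron–Martin formula, this translates $Y$ by $R\gamma$. For bounded continuous $\phi$ and $u_0\in\mathbb R$, we obtain
$$
\mathbb E\big[\phi(X_{u_0})e^{R\langle\lambda,X\rangle}\big]=e^{R^2v(\lambda)/2}\;e^{RI(\lambda)}\;\mathbb E\big[\phi(X^R_{u_0})e^{\Xi_R}\big].\tag{7}
$$
Here $X^R=R\gamma+Y+Z^R$, $Z^R=k*g(X^R)$, and
$$
I(\lambda)=\int p\,g_{\operatorname{sgn}\gamma}\,du,\qquad \Xi_R=R\int p\,\big(g(X^R)-g_{\operatorname{sgn}\gamma}\big)\,du,
$$
with $g_{\operatorname{sgn}0}=0$. Along any sequence $R\to\infty$, disintegration allows us to realize all the $Z^R$ on one probability space with the same $Y$. We always do so. We also use Fernique's theorem: the supremum of $|Y|$ over a compact set has Gaussian tails.

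The first three lemmas describe (7) to increasing precision.

**Lemma 3.** *As $R\to\infty$, $\log\mathbb Ee^{R\langle\lambda,X\rangle}=R^2v(\lambda)/2+O(R)$. If $\gamma\ne0$ almost everywhere, the remainder is $RI(\lambda)+o(R)$.*

**Proof of Lemma 3.** We always have $|\Xi_R|\le cR$. Given $\eta>0$, choose a compact set $E$ with $2a:=\min_E|\gamma|>0$ and $\int_{E^c}|p|\le\eta$. On the event $\{\sup_E|Y|\le aR\}$,
$$
|\Xi_R|\le R\,\big(2\|g\|_\infty\eta+o(1)\big),
$$
with a deterministic $o(1)$. The complement has probability at most $ce^{-R^2/c}$. Hence $\log\mathbb Ee^{\Xi_R}=o(R)$. $\square$

We say that $\lambda$ *crosses at* $u_0\le N$ if $\gamma(u_0)=0$ and
$$
\gamma>0\text{ on }(-\infty,u_0),\quad \gamma<0\text{ on }(u_0,N],\quad \gamma'(u_0\pm)<0,\quad \int_{-\infty}^{u_0-1}\frac{|p|}{\gamma}\,du<\infty .
$$
Define
$$
B_+(x)=\int_x^\infty(g-g_+),\qquad B_-(x)=\int_{-\infty}^x(g-g_-).
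$$
Their sum is affine, with slope $J=g_+-g_-$.

**Lemma 4.** *Suppose that $\lambda$ crosses at $u_0$, and put $q_\pm=p(u_0\pm)/|\gamma'(u_0\pm)|$. Let $\xi$ have law $\mathcal N(g_+/\theta,r(0))$. Then $\sup_{R\ge1}\mathbb Ee^{2|\Xi_R|}<\infty$ and*
$$
\mathbb E\big[\phi(X^R_{u_0})e^{\Xi_R}\big]\longrightarrow\mathbb E\big[\phi(\xi)\,e^{q_-B_+(\xi)+q_+B_-(\xi)}\big].
$$

**Proof of Lemma 4.** We may assume $\chi(0)\ge2\|g\|_\infty$. Then, for $z\ne0$,
$$
|g(z+y)-g_{\operatorname{sgn}z}|\le\chi\big((|z|-|y|)_+\big).\tag{8}
$$
Also, $x\chi(x)$ is bounded and tends to $0$ at infinity. On $(-\infty,u_0-1)$, the integrand of $\Xi_R$, including the factor $R$, therefore tends to $0$. It is dominated by $c\,|p|\gamma^{-1}(1+|Y|)$. The integral of this bound has all exponential moments, by Jensen's inequality.

For $u<u_0$ we have $X^R_u\to+\infty$, so $Z^R_{u_0}\to g_+/\theta$. Put $\xi=Y_{u_0}+g_+/\theta$. Since the $Z^R$ are uniformly Lipschitz,
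$$
X^R_{u_0+t/R}\to\xi+\gamma'(u_0\pm)\,t\qquad\text{for }\pm t\ge0 .
$$

On $[u_0-1,N]$ we have $|\gamma(u)|\ge|u-u_0|/c$. Substitute $u=u_0+t/R$ in this part of $\Xi_R$. By (8), the new integrand is at most $c\,\chi((|t|/c-W)_+)$ in absolute value, where $W=\|g\|_\infty/\theta+\sup_{[u_0-1,N]}|Y|$. The integral of this bound over $\mathbb R$ is at most $c(1+W)$.

Dominated convergence in $t$ gives $\Xi_R\to q_-B_+(\xi)+q_+B_-(\xi)$. Both bounds have all exponential moments, so the expectations converge too. $\square$

If $g$ has compact support, write
$$
M_0=\int g,\qquad M_1=\int xg(x)\,dx,\qquad Q=\int g^2 .
$$
When $M_0=0$, a crossing between two observation times is invisible in Lemma 4. The next term contains $Q$, which vanishes only if $g=0$.

**Lemma 5.** *Assume iii and v, and let $g$ have compact support with $M_0=0$. Suppose that $\lambda$ crosses at a point $u_0$ outside its support, and that $1/\gamma$ grows at most polynomially at $-\infty$. Then*
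$$
R\big(\mathbb Ee^{\Xi_R}-1\big)\longrightarrow\frac{p(u_0)}{\gamma'(u_0)^2}\Big(Q-\theta M_1+M_1\frac{\gamma''(u_0)}{\gamma'(u_0)}\Big).
$$

**Proof of Lemma 5.** Choose a compact interval $U\subset(-\infty,N)$ centered at $u_0$ on which $\gamma$ is $C^2$, $\gamma'<0$ and $p'=\theta p$. Put $W=1+\sup_U|Y|$. For $u\le N$ outside $U$,
$$
|g(X^R_u)|\le c\,(1+|Y_u|)^3\,(R|\gamma(u)|)^{-3}.
$$
So these times contribute at most $W'R^{-2}$ to $|\Xi_R|$, and at most $W'R^{-3}$ to $\sup_U|Z^R|$, where $W'$ has all moments. The remaining part of $\Xi_R$ is $\Xi^0+\Xi^1$, with
$$
\Xi^0=R\int_Up\,g(R\gamma+Y)\,du,\qquad \Xi^1=R\int_Up\,\big(g(X^R)-g(R\gamma+Y)\big)\,du .
$$
After the substitution $u=u_0+t/R$, both $g(X^R)$ and $g(R\gamma+Y)$ vanish on $U$ unless $|t|\le cW$.

*The term $\Xi^1$.* Let $\Gamma(x)=\int_{-\infty}^xg$, which has compact support, and let $a=\gamma'(u_0)<0$. We have $R\sup_U|Z^R|\le cW+W'$ and
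$$
RZ^R_{u_0+t/R}\to\int_{-\infty}^tg(Y_{u_0}+at')\,dt'=\Gamma(Y_{u_0}+at)/a .
$$
By the mean value theorem and dominated convergence, in every $L^m(\mathbb P)$ with $m<\infty$,
$$
R\,\Xi^1\to\frac{p(u_0)}{a|a|}\int\Gamma g'=\frac{p(u_0)Q}{a^2}.
$$

*The mean of $\Xi^0$.* Define $\omega(\gamma(u))=p(u)/|\gamma'(u)|$ for $u\in U$, and $\omega=0$ outside $\gamma(U)$. Then $|\omega(z)-\omega(0)|\le c|z|$ on $\mathbb R$. The function $\bar g(x)=\mathbb Eg(x+Y_0)$ has Gaussian tails, integral $0$ and first moment $M_1$. Hence
$$
R\,\mathbb E\Xi^0=\int R\big(\omega(x/R)-\omega(0)\big)\bar g(x)\,dx\to M_1\omega'(0)=M_1\frac{p(u_0)}{a^2}\Big(\frac{\gamma''(u_0)}a-\theta\Big).
$$

*The size of $\Xi^0$.* If $Y_u$ is replaced by $Y_{u_0}$, the term becomes
$$
\int\big(\omega(x/R)-\omega(0)\big)g(x+Y_{u_0})\,dx=O(W/R).
$$
The error of this replacement is at most
$$
c\int\mathbf 1_{\{|t|\le cW\}}\,|Y_{u_0+t/R}-Y_{u_0}|\,dt .
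$$
We have $\mathbb E(Y_h-Y_0)^2\le c|h|$, and this variance is $o(|h|)$ as $h\to0$ because $\sigma=0$. Minkowski's and Hölder's inequalities and dominated convergence show that the error is $o(R^{-1/2})$ in $L^4$.

Thus $\|\Xi_R\|_4=o(R^{-1/2})$. By Lemma 4,
$$
\mathbb E\big|e^{\Xi_R}-1-\Xi_R\big|\le\|\Xi_R\|_4^2\,\big\|e^{|\Xi_R|}\big\|_2=o(1/R).
$$
Adding the two limits proves the lemma. $\square$

In Lemmas 6–8, $\vartheta$ and $\tilde\vartheta$ are two models with $\mathcal L(\vartheta)\cap\mathcal L(\tilde\vartheta)\neq\emptyset$, and $\vartheta$ satisfies iii. A tilde marks the quantities of the second model.

Lemma 3 gives $v=\tilde v$. In particular $\tilde r$ is not constant, so it is positive with $\tilde r'<0$ on $(0,\infty)$. We can then apply Lemma 3 to $\lambda=\pm\delta_0$. Altogether,
$$
r(j)=\tilde r(j)\quad(j\in\mathbb Z),\qquad g_\pm/\theta=\tilde g_\pm/\tilde\theta .\tag{9}
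$$
We put $\rho=r(1)/r(0)$.

**Lemma 6.** *If $\vartheta$ satisfies iv, then $\theta=\tilde\theta$, $g_\pm=\tilde g_\pm$ and $\tilde r=Ar$. Here $A$ is continuous, positive and $1$-periodic, with $A(0)=1$.*

**Proof of Lemma 6.** By (9), both $J$ and $\tilde J$ are nonzero. Fix $m\ge3$ and $S=\{1-m,\dots,m\}$. Define vectors in $\mathbb R^S$ by
$$
\mathbf r(u)=(r(u-j))_j,\qquad \mathbf k(u)=(k(j-u))_j,\qquad \mathbf f=(e^{-\theta j}\mathbf 1_{\{j\ge1\}})_j .
$$
On $(0,1)$ we have $\mathbf k(u)=e^{\theta u}\mathbf f$. Write $x^*_j=x_{1-j}$. Since $r$ is even, $\mathbf r(1-u)=\mathbf r(u)^*$.

*Step 1: an integral identity.* By Fubini's theorem, for almost every $\lambda\in\mathbb R^S$ both $\gamma$ and $\tilde\gamma$ are nonzero almost everywhere. For these $\lambda$, Lemma 3 shows that
$$
I(\lambda)+I(-\lambda)=J\int(\lambda\cdot\mathbf k)\operatorname{sgn}(\lambda\cdot\mathbf r)\,du
$$
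is the same in both models.

We use the classical surjectivity of the cosine transform (Schneider, 2014, Section 3.5): every even $C^\infty$ function on the unit sphere has the form $x\mapsto\int_{|\lambda|=1}|\lambda\cdot x|\,w(\lambda)\,d\lambda$ with $w$ continuous. The gradient of its $1$-homogeneous extension $\Phi$ is $\int\lambda\operatorname{sgn}(\lambda\cdot x)w(\lambda)\,d\lambda$. Integrating the preceding identity against $w$ gives
$$
J\int_{\mathbb R}\nabla\Phi(\mathbf r)\cdot\mathbf k\,du=\tilde J\int_{\mathbb R}\nabla\Phi(\tilde{\mathbf r})\cdot\tilde{\mathbf k}\,du .\tag{10}
$$
By $C^1$ approximation on the sphere, (10) holds for every even, $1$-homogeneous $\Phi\in C^1(\mathbb R^S\setminus\{0\})$.

*Step 2: localization.* Consider the open cone
$$
O=\{x\in(0,\infty)^S:\ x_{-1}<x_1,\ x_2<x_0\}.
$$
By strict monotonicity, $\mathbf r(u)\in O$ exactly when $0<u<1$. The same holds for $\tilde{\mathbf r}$.

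The function $y(u)=r(1-u)/r(u)$ maps $[0,1]$ onto $[\rho,1/\rho]$, with $y'>0$ on $(0,1)$. So does $\tilde y$. Define
$$
h=\tilde y^{-1}\circ y,\qquad \mathbf z=\tilde{\mathbf r}\circ h,\qquad \tau(x)=y^{-1}(x_1/x_0).
$$
Then $\tau(\mathbf r(u))=\tau(\mathbf z(u))=u$. Also $h(1-u)=1-h(u)$, so $\mathbf z(1-u)=\mathbf z(u)^*$. On $(0,1)$, put
$$
\mathbf w=Je^{\theta u}\mathbf f,\qquad \tilde{\mathbf w}=\tilde Jh'e^{\tilde\theta h}\tilde{\mathbf f},\qquad \beta=\nabla\tau(\mathbf r)\cdot\mathbf w,\qquad \tilde\beta=\nabla\tau(\mathbf z)\cdot\tilde{\mathbf w}.
$$

Let $\mathbf a\in C_c^1((0,1);\mathbb R^S)$, and let $\kappa$ be a smooth function on the sphere with compact support in $O$. On $O$, take
$$
\Phi(x)=\kappa(x/|x|)\;\mathbf a(\tau(x))\cdot x,
$$
with value $0$ where $\tau$ is undefined. Extend $\Phi$ evenly to $-O$, and by $0$ elsewhere. If $\kappa=1$ near the directions of $\mathbf r(\operatorname{supp}\mathbf a)$, the left side of (10) equals
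$$
\int_0^1\big(\mathbf a\cdot\mathbf w+\beta\,\mathbf a'\cdot\mathbf r\big)\,du .\tag{11}
$$
If $\kappa=0$ near those directions, it equals $0$. The same statements hold for the right side, with $(\mathbf z,\tilde{\mathbf w},\tilde\beta)$ in place of $(\mathbf r,\mathbf w,\beta)$.

*Step 3: the two curves have the same directions.* Let $D$ be the set of $u\in[0,1]$ at which $\mathbf r(u)$ and $\mathbf z(u)$ are not proportional. It is open and symmetric about $1/2$. By (9), it contains neither $0$ nor $1$.

If $\operatorname{supp}\mathbf a\subset D$, the directions of $\mathbf r(\operatorname{supp}\mathbf a)$ and of $\mathbf z(\operatorname{supp}\mathbf a)$ form disjoint compact sets, because $\tau$ recovers $u$ from a direction. We can thus choose $\kappa$ to retain either curve and remove the other. By (10) and (11),
$$
\mathbf w=(\beta\mathbf r)',\qquad \tilde{\mathbf w}=(\tilde\beta\mathbf z)'\qquad\text{on }D .
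$$
These identities hold in distributions, and hence classically by continuity.

So $\mathbf f\in\operatorname{span}(\mathbf r(u),\mathbf r'(u))$ for $u\in D$. By reflection, $\mathbf f^*$ lies in the same span. Since $\mathbf f$ and $\mathbf f^*$ are independent, $\mathbf r(u)\in\operatorname{span}(\mathbf f,\mathbf f^*)$. In the same way, $\mathbf z(u)\in\operatorname{span}(\tilde{\mathbf f},\tilde{\mathbf f}^*)$.

Suppose $D\ne\emptyset$. At an endpoint of a component of $D$, the two vectors are proportional. Comparing the ratios $x_2/x_1$ there gives $\theta=\tilde\theta$. Thus, on $D$, both curves lie in the same plane. In this plane a positive direction is determined by $x_1/x_0$, so the curves are proportional on $D$. This is a contradiction. Hence $\mathbf z=A\mathbf r$ on $[0,1]$, where $A(u)=\tilde r(h(u))/r(u)$.

*Step 4: the two time parametrizations agree.* Now take $\kappa=1$ near the common directions. We get
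$$
\mathbf w-\tilde{\mathbf w}=(\beta_0\mathbf r)'\quad\text{on }(0,1),\qquad \beta_0=\beta-A\tilde\beta .\tag{12}
$$
The coordinates $j\le0$ show that $\beta_0(u)r(u+i)$ is a constant $c_i$ for $0\le i<m$.

Suppose $c_0\ne0$. Then $r(u+i)/r(u)$ is constant on $[0,1]$. Comparing $u=0$ with $u=1$ shows that this constant is $\rho^i$. The coordinates $j=1,2,3$ of (12) become
$$
Je^{\theta u}\,e^{-\theta j}-\tilde Jh'e^{\tilde\theta h}\,e^{-\tilde\theta j}=c_0\,y'\,\rho^{j-1}.
$$
All three coefficients are nonzero. By the Vandermonde determinant, this forces $e^{-\theta}=e^{-\tilde\theta}=\rho$. But $r(1)-e^{-\theta}r(0)=\psi(-1)>0$, a contradiction.

Therefore $\beta_0=0$ and $\mathbf w=\tilde{\mathbf w}$. The coordinates $1$ and $2$ give $\theta=\tilde\theta$, and (9) then gives $g_\pm=\tilde g_\pm$. It follows that $h'e^{\theta h}=e^{\theta u}$ with $h(0)=0$, so $h(u)=u$. Since $m$ is arbitrary, $\tilde r(u-j)=A(u)r(u-j)$ for all $j\in\mathbb Z$ and $u\in[0,1]$. $\square$

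Lemma 4 now recovers $g$ and removes the periodic factor.

**Lemma 7.** *If $\vartheta$ satisfies iv, then $\vartheta=\tilde\vartheta$.*

**Proof of Lemma 7.** Fix $u_0\in(-1,0]$. We first construct sequences that cross at $u_0$. By Proposition 2, for all small $\varepsilon\ge0$ the function
$$
\zeta(u)=\psi(u-1)+\varepsilon\psi(u)
$$
has positive one-sided derivatives within $(-\infty,1]$. Put $d_j=\delta_j-e^{-\theta}\delta_{j-1}$ and
$$
\lambda=\mu d_{-m}-d_1-\varepsilon d_0,\qquad \mu=\frac{\zeta(u_0)}{\psi(u_0+m)} .
$$
Then $\gamma(u)=\mu\psi(u+m)-\zeta(u)$ and $N=1$. The function $p$ has compact support. It equals $-\varepsilon e^{\theta u}$ on $(-1,0)$ and $-e^{\theta(u-1)}$ on $(0,1)$.

Since $\mu\to\infty$ as $m\to\infty$, the following statements hold for large $m$.

* On $[t_0-m,1]$, the function $\gamma$ has negative one-sided derivatives and vanishes at $u_0$.
* On $[-m,t_0-m]$, we have $\gamma\ge\mu\min_{[0,t_0]}\psi-\sup\zeta>0$.
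* On $(-\infty,-m]$, we have $\gamma(u)\ge(\mu-2)\psi(u+m)>0$.

Thus $\lambda$ crosses at $u_0$. By Lemma 6, $\tilde p=p$ and $\tilde\gamma=A\gamma$. Hence $\lambda$ also crosses at $u_0$ in the second model, with $\tilde I(\lambda)=I(\lambda)$ and $\tilde q_\pm=q_\pm/A(u_0)$. The law of $\xi$ is the same in both models.

First take $u_0=0$ and $\varepsilon=0$. Then $q_-=\tilde q_-=0$ and $q_+=\tilde q_+\ne0$. Since $0$ is an observation time, the left side of (7) is the same in both models for every $\phi$. Lemma 4 gives $B_-=\tilde B_-$, and so $g=\tilde g$.

Next take $u_0\in(-1,0)$, $\varepsilon>0$ and $\phi=1$. Now $q_-=q_+=q$, with $0<|q|\le\varepsilon/\psi'(u_0-1)$. The variable $(B_++B_-)(\xi)$ is Gaussian, with some mean $M$ and variance $J^2r(0)>0$. Lemma 4 gives
$$
qM+\tfrac12q^2J^2r(0)=\frac{qM}{A(u_0)}+\frac{q^2J^2r(0)}{2A(u_0)^2}.
$$
Letting $\varepsilon\downarrow0$ shows that this holds for infinitely many $q$. Hence $A(u_0)=1$. We conclude that $r=\tilde r$, and therefore $V=\tilde V$. $\square$

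It remains to treat a nonlinearity with equal limits.

**Lemma 8.** *Suppose that both models satisfy v, that $g_+=g_-$, and that $g$ is not constant. Then $\vartheta=\tilde\vartheta$.*

**Proof of Lemma 8.** By (4) and (9), the function $\tilde C$ is nonzero and tends to $0$. Together with v, this shows that $\tilde\vartheta$ satisfies iii. So Proposition 2(3) applies to both models. Subtract the common constant $g_+/\theta$ from both solutions. We may then assume that $g$ and $\tilde g$ have compact support, so that $I=\tilde I=0$.

*Step 1: the shape of $g$.* Take $\lambda=\delta_{-1}-\rho\delta_0$, so that $\gamma(u)=r(u+1)-\rho r(u)$. On $[-1,0)$ we have $r(u+1)\ge r(1)>\rho r(u)$. For $u\le-1$ we have $\gamma(u)\ge(1-\rho)r(u+1)$. Also $\gamma(0)=0$ and $\gamma'(0)=r'(1)<0$.

Hence $\lambda$ crosses at $0$, with $q_+=0$ and $q_-=\rho/r'(1)$. The same holds in the second model. Lemma 4 gives $B_+/r'(1)=\tilde B_+/\tilde r'(1)$, that is,
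$$
\tilde g=ag,\qquad a=\tilde r'(1)/r'(1)>0 .\tag{13}
$$

*Step 2: two families of crossings.* Let $(\ell,s)$ be one of
$$
\ell=\delta_0,\ \ s\in(0,r(0));\qquad\text{or}\qquad \ell=\delta_0+\varepsilon\delta_{-2},\ \ s=(1+\varepsilon)r(1),
$$
with $\varepsilon\ge0$ small. Put $\gamma_\ell(u)=\sum_j\ell_jr(u-j)$. The function $s-\gamma_\ell$ has exactly one zero in $(-\infty,0]$, and its derivative there is negative. In the first family the zero is $-t(s)$, where $t(s)>0$ solves $r(t)=s$. In the second family the zero is $-1$.

Take $\lambda=s\,r(m)^{-1}\delta_{-m}-\ell$. By (9), this sequence is the same for both models. We have
$$
\gamma(u)=s\,\frac{r(u+m)}{r(m)}-\gamma_\ell(u).
$$
By Proposition 2(3), the first term tends to the constant $s$ in $C^2$ on compact sets as $m\to\infty$. Moreover, $\gamma\ge s-\gamma_\ell$ on $[-m,0]$. For large $m$ we also have $\gamma(u)\ge r(u+m)$ on $(-\infty,-m]$.

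So, for large $m$, the sequence $\lambda$ crosses at a point outside its support, and $1/\gamma$ has polynomial growth at $-\infty$. The crossing point converges to the zero of $s-\gamma_\ell$. The same holds in the second model.

We apply Lemma 4 with $\phi=1$, or Lemma 5 when $M_0=0$, and then let $m\to\infty$. Write $t=t(s)$ and $\tilde t=\tilde t(s)$. The first family gives
$$
M_0\frac{e^{-\theta t}}{r'(t)}=\tilde M_0\frac{e^{-\tilde\theta\tilde t}}{\tilde r'(\tilde t)} .\tag{14}
$$
If $M_0=0$, then $\tilde M_0=0$ by (13), and the first family also gives
$$
\frac{e^{-\theta t}}{r'(t)^2}\Big(Q-\theta M_1-M_1\frac{r''(t)}{r'(t)}\Big)=\frac{e^{-\tilde\theta\tilde t}}{\tilde r'(\tilde t)^2}\Big(\tilde Q-\tilde\theta\tilde M_1-\tilde M_1\frac{\tilde r''(\tilde t)}{\tilde r'(\tilde t)}\Big).\tag{15}
$$
Still for $M_0=0$, the second family shows that
$$
\frac{e^{-\theta}}{r'(1)^2}\Big(Q-\theta M_1-\frac{1+\varepsilon}{1-\varepsilon}\,M_1\frac{r''(1)}{r'(1)}\Big)
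$$
is the same in both models for all small $\varepsilon$. Varying $\varepsilon$ gives
$$
\frac{e^{-\theta}(Q-\theta M_1)}{r'(1)^2}=\frac{e^{-\tilde\theta}(\tilde Q-\tilde\theta\tilde M_1)}{\tilde r'(1)^2}.\tag{16}
$$

*Step 3: the cases $M_0\neq0$ and $M_0=M_1=0$.* Note that $t'(s)=1/r'(t)$. In the first case use (14). In the second use the square root of (15), where $Q,\tilde Q>0$. Either way,
$$
\alpha\, e^{-\kappa t}\,t'=\tilde\alpha\, e^{-\tilde\kappa\tilde t}\,\tilde t',\qquad \alpha\tilde\alpha\ne0,
$$
where $(\kappa,\tilde\kappa)$ is $(\theta,\tilde\theta)$ or $(\theta/2,\tilde\theta/2)$.

Integrate from $s=0$, where $t=\tilde t=\infty$. It follows that $\kappa t-\tilde\kappa\tilde t$ is constant. Letting $s\uparrow r(0)$ shows that the constant is $0$. Taking $s=r(1)$ gives $\theta=\tilde\theta$. Thus $t=\tilde t$, so $r=\tilde r$, and (13) gives $g=\tilde g$.

*Step 4: the case $M_0=0$, $M_1\ne0$.* The times $t(s)$ and $\tilde t(s)$ lie in a common interval $[j,j+1]$. For $j\ge1$, Proposition 2(3) shows that $|r'(t)|$ and $|\tilde r'(\tilde t)|$ are both comparable to $r(j)-r(j+1)$, uniformly in $j$. It also shows that both brackets in (15) are bounded.

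Suppose $\tilde\theta>\theta$. Then (15) gives
$$
(\log|r'|)'(t)=\kappa+O\big(e^{-(\tilde\theta-\theta)t}\big),\qquad \kappa=Q/M_1-\theta .
$$
Hence $|r'(t)|\sim ce^{\kappa t}$. If $\kappa\ge0$, this contradicts the integrability of $r'$. If $\kappa<0$, it contradicts $r(t)\ge t^{-K}/c$. By symmetry, $\theta=\tilde\theta$.

Now (13) and (16) give $Q-\theta M_1=Q-\theta M_1/a$. So $a=1$ and $g=\tilde g$. Finally, (15) says that $t(\cdot)$ and $\tilde t(\cdot)$ solve the same equation
$$
M_1t''+(Q-\theta M_1)(t')^2=e^{\theta t}F(s),\qquad 0<s<r(0),
$$
with a continuous $F$. At $s=r(1)$, both have value $1$ and derivative $1/r'(1)$. Uniqueness for ordinary differential equations gives $t=\tilde t$. Hence $r=\tilde r$ and $V=\tilde V$. $\square$

We can now state the identifiability theorem.

**Theorem 9.** *Fix any sampling step $\Delta>0$, and let $\vartheta$ satisfy i–iii. Let $\tilde\vartheta$ satisfy i and ii, with $\mathcal L(\vartheta)\cap\mathcal L(\tilde\vartheta)\ne\emptyset$.*

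1. *If $\vartheta$ satisfies iv, then $\tilde\vartheta=\vartheta$.*
2. *If both models satisfy v and $b$ is not affine, then $\tilde\vartheta=\vartheta$.*

*Conversely, suppose that $b$ is affine. For every $\theta_1>\theta$, there is a model with drift slope $-\theta_1$ that satisfies i–iii and has the same sampled law as $\vartheta$. It satisfies v whenever $\vartheta$ does.*

**Proof of Theorem 9.** The first statement is Lemma 7. The second follows from Lemma 7 if $g_+\ne g_-$, and from Lemma 8 otherwise.

If $b$ is affine, then $g$ is constant and $X=Y+g/\theta$. The same process solves (1) with drift $-\theta_1x+\theta_1g/\theta$ and noise $Y_t-Y_0+\theta_1\int_0^tY_s\,ds$. This noise has the same $\sigma$, and its correlation function is $C+(\theta_1^2-\theta^2)r$. By Proposition 2, it satisfies ii and iii, and it inherits v. $\square$

Consistency of the estimator follows.

**Theorem 10.** *Let the data come from (1), with any initial value and any fixed step $\Delta>0$. Suppose that the true model $\vartheta$ satisfies i–iii and belongs to the compact set $\Theta$ of models. Assume either that $\vartheta$ satisfies iv, or that $b$ is not affine and every model in $\Theta$ satisfies v. Write $\hat\vartheta_n=(\hat\theta_n,\hat g_n,\hat V_n)$ and $\hat b_n(x)=-\hat\theta_nx+\hat g_n(x)$. Then, almost surely, for every $T>0$,*
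$$
\sup_{x\in\mathbb R}\frac{|\hat b_n(x)-b(x)|}{1+|x|}\to0,\qquad \sup_{0\le t\le T}|\hat V_n(t)-V(t)|\to0 .
$$

**Proof of Theorem 10.** Let $(\hat\vartheta_n,\nu^{(n)})\in\mathcal G$ be the pair selected by the estimator. We work on the event of Theorem 1(2). There $d(\hat\nu_n,\mathcal L(\vartheta))\to0$, and hence $d(\hat\nu_n,\nu^{(n)})\to0$.

By compactness of $\mathcal G$, every subsequence has a further subsequence along which $(\hat\vartheta_n,\nu^{(n)})$ converges to some $(\tilde\vartheta,\nu)\in\mathcal G$. Along it, $\hat\nu_n\to\nu$. Therefore $\nu\in\mathcal L(\vartheta)\cap\mathcal L(\tilde\vartheta)$, and Theorem 9 gives $\tilde\vartheta=\vartheta$. Thus $\hat\vartheta_n\to\vartheta$, which implies both limits. $\square$

## References

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* 32, 189–218.

Comte, F., Marie, N. (2019). Nonparametric estimation in fractional SDE. *Stat. Inference Stoch. Process.* 22, 359–382.

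Dieball, C., Rydin Gorjão, L., Lehnertz, K., Witthaut, D. (2026). Uncovering nonlinear dynamics hidden by correlated noise. arXiv:2611.41547.

Enss, V., Weder, R. (1995). The geometrical approach to multidimensional inverse scattering. *J. Math. Phys.* 36, 3902–3921.

Gobet, E., Hoffmann, M., Reiß, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.* 32, 2223–2253.

Han, Y., Zhang, D. (2022). Nonparametric estimation for stochastic differential equations driven by fractional Brownian motion. arXiv:2205.00144.

Haress, E. M., Richard, A. (2023). Estimation of several parameters in discretely-observed stochastic differential equations with additive fractional noise. arXiv:2306.16272.

Hinich, M. J., Wolinsky, M. A. (1988). A test for aliasing using bispectral analysis. *J. Amer. Statist. Assoc.* 83, 499–502.

Hoyer, P. O., Janzing, D., Mooij, J., Peters, J., Schölkopf, B. (2008). Nonlinear causal discovery with additive noise models. *Advances in Neural Information Processing Systems* 21.

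Hu, Y., Nualart, D., Zhou, H. (2019). Drift parameter estimation for nonlinear stochastic differential equations driven by fractional Brownian motion. *Stochastics* 91, 1067–1091.

Kleptsyna, M. L., Le Breton, A. (2002). Statistical analysis of the fractional Ornstein–Uhlenbeck type process. *Stat. Inference Stoch. Process.* 5, 229–248.

Marie, N. (2023). On a calculable Skorokhod's integral based projection estimator of the drift function in fractional SDE. arXiv:2307.04949.

Panloup, F., Tindel, S., Varvenne, M. (2020). A general drift estimation procedure for stochastic differential equations with additive fractional noise. *Electron. J. Stat.* 14, 1075–1136.

Saussereau, B. (2014). Nonparametric inference for fractional diffusion. *Bernoulli* 20, 878–918.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

Sottinen, T., Viitasaari, L. (2018). Parameter estimation for the Langevin equation with stationary-increment Gaussian noise. *Stat. Inference Stoch. Process.* 21, 569–601.

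Tudor, C. A., Viens, F. G. (2007). Statistical aspects of the fractional stochastic calculus. *Ann. Statist.* 35, 1183–1212.

Willers, C., Kamps, O. (2021). Non-parametric estimation of a Langevin model driven by correlated noise. arXiv:2103.02990.
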